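# WHEN DOES STEIN'S UNBIASED RISK ESTIMATE MEASURE THE TRUE LOSS AFTER GENERALIZED CROSS-VALIDATION?

Claude

*Autonomous unpublished manuscript*

Short title: Estimating the True Loss

Keywords and Phrases: generalized cross-validation; loss estimation; model selection; ridge regression; smoothing splines; stable rank; Stein estimates.

## SUMMARY

Li (1983) showed, for several classes of linear estimates, that Stein's unbiased risk estimate (SURE) is uniformly consistent for the true loss of the Stein estimate chosen by generalized cross-validation. We find how large the class may be. From the number of candidates and their stable ranks we compute an index $\Delta_n$. Uniform consistency holds if $\Delta_n=o(n)$, with no moment beyond the second, and otherwise fails for some class with the same ranks. This admits $e^{o(n)}$ ordinary smoothers and removes normality from ridge regression and spline smoothing. For sub-Gaussian errors the exact rate is $\sqrt{(1+\Delta_n)/n}$. We also answer the question left open after Li's Theorem 3.1. A correction of SURE stays uniformly consistent, and for smooth curves its error is of smaller order than the usual rate of the loss.

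## 1. Introduction

We ask whether the data that select an estimate can also tell us how good it is. Suppose that

$$y=\mu+\varepsilon,\qquad \mu\in R^n, \tag{1.1}$$

where the $\varepsilon_i$ are independent with mean 0 and known variance $\sigma^2$. Given linear estimates $M(h)y$, $h\in H_n$, write $A(h)=I-M(h)$. Following Stein (1981), Li (1983) considered

$$\tilde\mu(h)=y-\frac{\sigma^2\operatorname{tr}A(h)}{\|A(h)y\|^2}A(h)y,\qquad \mathrm{SURE}(h)=\sigma^2-\frac{\sigma^4(\operatorname{tr}A(h))^2}{n\|A(h)y\|^2}. \tag{1.2}$$

He observed that a minimizer $\hat h$ of $\mathrm{SURE}(h)$ is the choice made by the generalized cross-validation (G.C.V.) of Craven and Wahba (1979). Whenever $\hat h$ appears, we assume that the minimum is attained. The true loss and the largest error in assessing it are

$$L(h)=n^{-1}\|\tilde\mu(h)-\mu\|^2,\qquad E_n=\sup_{h\in H_n}|\mathrm{SURE}(h)-L(h)|.$$

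We use four conditions on the errors. The middle two are Li's.

(A.0) The $\varepsilon_i^2$ are uniformly integrable. (This is automatic for i.i.d. errors.)

(A.1) The fourth moments are bounded.

(A.2) For some $K$, $P\{|\varepsilon_i-x|\le a\}\le Ka$ for all $i$, $x$ and $a\ge0$.

(A.3) For some $s$, $E\exp(\varepsilon_i^2/s^2)\le2$ for all $i$.

Li's Theorem 3.1 says that, for a single matrix, (A.1) and (A.2) imply $E_n\to0$ in probability, uniformly over $\mu\in R^n$. He extended this to certain classes of $o(n^2)$ matrices under eight moments (his Theorems 4.3–4.5), and to ridge regression and splines under normality (his Theorems 4.6 and 4.7). He also asked whether a uniformly consistent estimate of the loss can converge as fast as the loss does for a fixed smooth curve.

Later work went mostly in other directions. Li (1986, 1987) studied asymptotic optimality, and Li (1989) found the smallest order of honest confidence balls. Kneip (1994), Beran and Dümbgen (1998), Tibshirani and Rosset (2019), Bellec and Yang (2020) and Cauchois, Ali and Duchi (2021) treat large classes of linear estimates with bounded operator norms. The random denominator of (1.2), which makes uniformity over $R^n$ possible, is absent there. For normal errors, Bellec and Zhang (2021) compute the mean squared error of SURE for estimates with square integrable gradient, and treat selection under a Lipschitz condition that (1.2) violates. Fathi, Goldstein, Reinert and Saumard (2022) bound the bias of SURE for non-normal errors. Tian (2020) and Oliveira, Lei and Tibshirani (2021) estimate risks by adding noise to the data. As far as we know, the exact range of validity of Li's conclusion has not been determined, nor its rate over that range.

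We have three aims: (i) a necessary and sufficient condition for uniform consistency; (ii) the exact rate; (iii) an answer to Li's question.

Section 2 defines the index $\Delta_n$. Section 3 gives the main theorem and its converse, and recovers Li's consistency results from it. Section 4 concerns rates and confidence sets, and Section 5 concerns smooth curves. The proofs are collected in Section 6.

Every upper bound below holds along an arbitrary sequence $\mu=\mu_n$, and therefore uniformly over $R^n$.

## 2. Paths and the index $\Delta_n$

The quantities (1.2) do not change when $A(h)$ is rescaled. We assume $A(h)\ne0$. (For $A(h)=0$ one takes $\tilde\mu=y$ and $\mathrm{SURE}=\sigma^2$, which affects none of the bounds in Sections 3 and 4.) The following notion lets us treat discrete and continuous classes together.

**Definition.** A *path* is a set of matrices

$$A(h)=\sum_{i=1}^n a_i(h)u_iv_i',\qquad a_1(h)\ge\dots\ge a_n(h)\ge0,$$

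indexed by a subset of $[-\infty,\infty]$. Here $\{u_i\}$ and $\{v_i\}$ are fixed orthonormal bases, and each ratio $a_i(h)/a_m(h)$ is monotone in $h$ on $\{h:a_m(h)>0\}$. The path is *symmetric* if $u_i=v_i$ for all $i$.

**Example 1.** Any single matrix is a path, by the singular value decomposition.

**Example 2.** The residual projections of nested linear models form a symmetric path.

**Example 3.** In ridge regression and spline smoothing, $A(h)$ has fixed eigenvectors and eigenvalues $h/(h+\lambda_i)$, with $0\le\lambda_i\le\infty$. This is a symmetric path for every design. The rescaled limits at $h=0$ and $h=\infty$ may be included.

Write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. The *stable rank* of $A$ is $\|A\|_F^2/\|A\|^2$. For a linear model it is the number of residual degrees of freedom.

Suppose that $\{A(h):h\in H_n\}$ is a union of $N=N_n$ paths, and let $r_\nu\ge1$ be a lower bound for the stable ranks on the $\nu$th path. Define $\Delta_n\ge0$ as the unique solution of

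$$\sum_{\nu=1}^N\Big(1+\frac{\Delta_n}{r_\nu}\Big)^{-r_\nu/2}=1. \tag{2.1}$$

The summands resemble tails of Student distributions. Related quantities occur in the penalties of Baraud, Giraud and Huet (2009). Since $(1+x/r)^{-r/2}$ decreases to $e^{-x/2}$ as $r$ grows,

$$2\log N\le\Delta_n\le r(N^{2/r}-1),\qquad r=\min_\nu r_\nu . \tag{2.2}$$

## 3. Uniform consistency: how many candidates?

Our main result is the following.

**Theorem 3.1.** Assume (A.0) and (A.2). If $\Delta_n/n\to0$, then for every $\delta>0$,

$$\sup_{\mu\in R^n}P\{E_n\ge\delta\}\to0. \tag{3.1}$$

In particular $\mathrm{SURE}(\hat h)$ is uniformly consistent for $L(\hat h)$. Also $L(\hat h)\le\inf_hL(h)+2E_n$, so the selected Stein estimate is consistent whenever some candidate is.

The condition on $\Delta_n$ cannot be weakened for any error distribution. This is so even for linear models, and even if only the selected estimate is to be assessed.

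**Theorem 3.2.** Assume (A.0) and (A.2). For each $n$ let $r_1,\dots,r_N$ be integers between 1 and $n-3$. If $\Delta_n/n\not\to0$, there are means $\mu_n$ and linear models with these residual degrees of freedom such that $\mathrm{SURE}(\hat h)-L(\hat h)$ does not tend to 0 in probability.

Thus $\Delta_n=o(n)$ is necessary and sufficient for uniform consistency to hold for all classes with the given ranks. A particular class whose members nearly coincide may of course be larger.

### 3.1. Finite $H_n$

(a) *Arbitrary matrices.* By (2.2), $\Delta_n\le N^2-1$. Hence any $o(\sqrt n)$ matrices are allowed, and Theorem 3.2 with $r_\nu=1$ shows that the order $\sqrt n$ is critical. Li's Theorems 3.1 and 4.2 cover bounded $N$.

(b) *Ordinary smoothers.* If every $r_\nu\ge\log N$, then $\Delta_n\le(e^2-1)\log N$, and the condition becomes $\log N=o(n)$. The nearest neighbor matrices of Li's Theorem 4.4 have stable ranks of order $n$, by his Lemma 4.1 and condition (4.9). One may therefore choose among $e^{o(n)}$ of them, with two moments in place of eight.

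(c) *Model selection.* Selection among all subsets of $o(n)$ variables is covered by (b). Li's Theorem 4.5 is covered too. Its hypotheses give $N=o(n^2)$ and $\sum r_\nu^{-2}=O(1)$. So only boundedly many $r_\nu$ are below 8, and for every $\delta>0$,

$$\sum_\nu(1+\delta n/r_\nu)^{-r_\nu/2}=O(n^{-1/2})+O(Nn^{-4})\to0.$$

### 3.2. Ridge regression and smoothing splines

Here $N=1$ and $\Delta_n=0$, so Theorem 3.1 removes normality from Li's Theorems 4.6 and 4.7 without restricting the design or $h$. One may also choose among $o(\sqrt n)$ designs or penalties, each with its whole range of $h$. When the number of paths is bounded, the admissible error distributions can be described exactly.

**Theorem 3.3.** Let the errors be i.i.d. with mean 0 and variance $\sigma^2$. If their distribution has no atoms, (3.1) holds whenever $N_n$ is bounded. If it has an atom, (3.1) fails for some sequence of single matrices.

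## 4. Convergence rates and confidence sets

**Theorem 4.1.** Assume (A.2).

(a) If (A.3) holds and $\Delta_n=o(n)$, then $E_n=O_P\big(\sqrt{(1+\Delta_n)/n}\big)$.

(b) If (A.1) holds and $N_n$ is bounded, then $E_n=O_P(n^{-1/2})$.

The rate in (a) is attained for every $N$ and every rank up to $n/4$.

**Theorem 4.2.** Let the errors be normal, let $1\le r\le n/4$ and $N\ge1$ be integers, and put $\Delta=r(N^{2/r}-1)$. There are a mean $\mu$ and $N$ matrices of stable rank at least $r$ such that

$$P\Big\{|\mathrm{SURE}(\hat h)-L(\hat h)|\ge c\,\sigma^2\sqrt{(1+\Delta)/n}\Big\}\ge c,$$

where $c>0$ is an absolute constant.

Under either part of Theorem 4.1, the ball

$$\Big\{\mu:\ n^{-1}\|\mu-\tilde\mu(\hat h)\|^2\le\mathrm{SURE}(\hat h)+C_\alpha\sqrt{(1+\Delta_n)/n}\Big\}$$

has coverage at least $1-\alpha$ for all $\mu$ once $n$ is large. The constant $C_\alpha$ depends only on $\alpha$, $\sigma$ and the bounds in the hypotheses; we have not tried to make it small. Li's Section 5 obtained a margin of order $n^{-1/2}$ for nested models of dimension at most $n/2$ with normal errors. Part (b) gives this order for all nested models, ridge regressions and smoothing splines under (A.1) and (A.2).

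## 5. Faster rates for smooth curves

For a smooth curve the loss is often much smaller than $n^{-1/2}$. The next theorem identifies what prevents SURE from following it. Put

$$W=n^{-1}\|\varepsilon\|^2,\qquad R_n=\min\Big\{n,\ \inf_h\sigma^{-2}E\|M(h)y-\mu\|^2\Big\}.$$

**Theorem 5.1.** Assume (A.1) and (A.2). Let the class be a single arbitrary matrix or a symmetric path. Then $L(\hat h)=O_P((1+R_n)/n)$, and

$$\mathrm{SURE}(\hat h)-L(\hat h)=(W-\sigma^2)+O_P\big((1+\sqrt{R_n})/n\big). \tag{5.1}$$

So it remains to estimate the realized variance $W$. We adapt the penalization that Laurent and Massart (2000) introduced for quadratic functionals.

Let $k$ range over $n$ and the powers of 2 below $n$. Choose orthogonal projections $P_k$ of rank at most $k$, with $P_n=I$. Choose any $\omega_n\to\infty$ with $\omega_n=o(\sqrt n)$, and put $\lambda_k=\omega_n\sqrt k\,\log(en/k)$. Define

$$\hat W=n^{-1}\min_k\big\{\|(I-P_k)y\|^2+\sigma^2\operatorname{rank}P_k+\sigma^2\lambda_k\big\},$$

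$$\hat L=\mathrm{SURE}(\hat h)-(\hat W-\sigma^2),$$

$$\Gamma_n=n^{-1}\min_k\big\{\|(I-P_k)\mu\|^2+\sigma^2\lambda_k\big\}.$$

**Theorem 5.2.** Under the assumptions of Theorem 5.1,

$$\hat L-L(\hat h)=O_P\big(\Gamma_n+(1+\sqrt{R_n})/n\big).$$

In particular, $\hat L-L(\hat h)=O_P(\omega_nn^{-1/2})$ uniformly over $\mu\in R^n$.

To apply this, let $\mu_i=f(x_i)$ with $x_i\in[0,1]$, and fix an integer $q$. For $q\le k<n$, let $P_k$ project on the piecewise polynomials of degree less than $q$ on $\lfloor k/q\rfloor$ equal intervals. For $k<q$ let $P_k=0$.

If $f$ is Hölder of order $\beta\le q$, Taylor's theorem gives $\|(I-P_k)\mu\|^2=O(nk^{-2\beta})$. Suppose the class contains an estimate with the usual risk $R_n/n=O(n^{-2\beta/(2\beta+1)})$. Then

$$\hat L-L(\hat h)=O_P\Big((\omega_n\log n/n)^{4\beta/(4\beta+1)}\Big).$$

For $\omega_n\le\log n$ this is of smaller order than $n^{-2\beta/(2\beta+1)}$, and $\beta$ need not be known. Li's question therefore has an affirmative answer, and along a symmetric path this is so even when $h$ is chosen by G.C.V. In his example of moving averages, the loss is $O_P(n^{-2/3})$, while the error of $\hat L$ is $O_P(n^{-4/5})$ up to logarithms.

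We do not claim that the logarithm is necessary. The factor $\omega_n$ in the uniform rate may grow arbitrarily slowly, but no method can remove it.

**Theorem 5.3.** Let the errors be normal. Let $L$ be the loss of any estimate of $\mu$, and $\hat L$ any estimate of $L$. Suppose that both $L$ and $\hat L-L$ are $o_P(n^{-1/2})$ along some sequence $\mu_n^0$. Then for every $\theta>0$,

$$\sup_\mu P\{|\hat L-L|\ge\theta n^{-1/2}\}\to1.$$

## 6. Proofs

### 6.1. Preliminaries

Take $\sigma=1$. The letters $C,c$ denote positive constants that may change from line to line. Put $Z(A)=\langle\varepsilon,Ay\rangle-\operatorname{tr}A$. Expanding the loss, as in Li's (3.4), gives

$$\mathrm{SURE}-L=1-W+\frac{2\operatorname{tr}A\cdot Z(A)}{n\|Ay\|^2}. \tag{6.1}$$

Under (A.0), $W\to1$ in probability. Under (A.1), direct computation gives, for any matrix $B$ and vector $z$,

$$\operatorname{Var}(\langle\varepsilon,B\varepsilon\rangle+\langle\varepsilon,z\rangle)\le C(\|B\|_F^2+\|z\|^2). \tag{6.2}$$

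We use two published inequalities.

*Small ball inequality* (Rudelson and Vershynin 2015, Corollary 1.4). Suppose the $\varepsilon_l$ are independent and $P\{|\varepsilon_l-x|\le\delta\}\le p$ for all $l$ and $x$. Then, with an absolute constant $C_0$, for every orthogonal projection $\Pi$ of rank $m$ and every $z$,

$$P\{\|\Pi\varepsilon-z\|\le\delta\sqrt m\}\le(C_0p)^m. \tag{6.3}$$

*Hanson–Wright inequality* (Rudelson and Vershynin 2013, Theorem 1.1), combined with Hoeffding's inequality. Suppose the $\xi_l$ are independent and centered, with $E\exp(\xi_l^2/s^2)\le2$. Then, outside an event of probability $4e^{-x}$,

$$|\langle\xi,B\xi\rangle-E\langle\xi,B\xi\rangle+\langle\xi,z\rangle|\le C_s\{\sqrt x\,(\|B\|_F+\|z\|)+x\|B\|\}. \tag{6.4}$$

Call a set $\{d(h)\}\subset R^n$ *monotone* if each coordinate is monotone in $h$, in either direction. The following fact underlies the theory of ordered smoothers (Kneip 1994; Bellec and Yang 2020).

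(6.5) For $0<\gamma\le1$, a monotone subset of the unit ball of a weighted Euclidean norm has a $\gamma$-net of at most $5\gamma^{-2}$ of its own points.

Indeed, if $h_1<\dots<h_p$, then $\sum_j|d(h_{j+1})-d(h_j)|^2\le|d(h_p)-d(h_1)|^2\le4$. This bounds the size of a $\gamma$-separated subset by $1+4\gamma^{-2}$.

### 6.2. Proof of Theorem 3.1

We first move the large errors into the mean. Fix $T\ge2$ and put $\tau^2=\sup_lE\varepsilon_l^21\{|\varepsilon_l|>T\}$. Let $\mathcal F$ be generated by the variables $\varepsilon_l1\{|\varepsilon_l|>T\}$, and set

$$\eta=E(\varepsilon\mid\mathcal F),\quad \xi=\varepsilon-\eta,\quad w_l=E(\xi_l^2\mid\mathcal F),\quad \Omega=\|\eta\|+\Big(\sum_l(1-w_l)^2\Big)^{1/2}.$$

Given $\mathcal F$, the $\xi_l$ are independent, centered and bounded by $2T$. So (6.4) applies conditionally, with $s=CT$.

Let $p_l=P\{|\varepsilon_l|>T\}\le\tau^2/4$. Since $E\varepsilon_l=0$, the Cauchy–Schwarz inequality gives

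$$E\eta_l^2\le\tau^2+\tau^2p_l/(1-p_l)\le4\tau^2/3.$$

Moreover $w_l=0$ if $|\varepsilon_l|>T$, and $w_l=(1-E\eta_l^2)/(1-p_l)$ otherwise. Hence

$$E\Omega^2\le Cn\tau^2. \tag{6.6}$$

Now consider one path, with stable ranks at least $r$. Fix $t\ge1$, put

$$k=\lceil t\rceil,\qquad D=\sqrt k+\sqrt r\,(e^{t/r}-1),$$

and suppose $D\le\sqrt n$. Let $\theta_i=\langle v_i,\mu+\eta\rangle$. For $d\in R^n$ define

$$A_d=\sum_id_iu_iv_i',\qquad |d|_*^2=\sum_id_i^2(1+\theta_i^2),\qquad X(d)=\langle\xi,A_dy\rangle-\sum_l(A_d)_{ll}w_l.$$

For a matrix $A=A_a$ on the path, put $a_{n+1}=0$ and

$$b_i=a_i1\{i>k\},\qquad F^2=ka_k^2+\|b\|^2=\sum_{m\ge k}m(a_m^2-a_{m+1}^2),\qquad \rho^2=ka_k^2+|b|_*^2 .$$

We need three lemmas. The first controls the denominator in (6.1), the second controls the numerator, and the third combines them.

**Lemma 6.1.** There is $G\ge1$, depending only on $K$, such that outside an event of probability $e^{-t}$, all $A$ on the path satisfy $Ay\neq0$ and

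$$F\le G\|Ay\|,\qquad \sum_{i\le k}a_i\le GD\|Ay\|. \tag{6.7}$$

**Lemma 6.2.** There is $G'\ge1$, depending only on $s$, such that outside an event of probability $Ce^{-t}$, with $C$ absolute,

$$\sum_{i\le m}\big(\langle u_i,\xi\rangle^2+\langle v_i,\xi\rangle^2\big)\le G'^2m\quad\text{for all } m\ge k, \tag{6.8}$$

$$\Big(\sum_ib_i\Big)|X(b)|\le G'\sqrt{nk}\,\rho^2\quad\text{for all $A$ on the path.} \tag{6.9}$$

**Lemma 6.3.** If (6.7)–(6.9) hold, then

$$\frac{|\operatorname{tr}A|\,|Z(A)|}{n\|Ay\|^2}\le\frac{G^2\Omega}{\sqrt n}+C(G,G')(1+\sqrt W)\frac D{\sqrt n}.$$

We finish the theorem before proving the lemmas. Fix $t_0\ge1$, and on the $\nu$th path use

$$t_\nu=t_0+\tfrac12r_\nu\log(1+\Delta_n/r_\nu).$$

By (2.1), $\sum_\nu e^{-t_\nu}=e^{-t_0}$. Also $t_\nu\le t_0+\Delta_n/2$, and

$$\sqrt{r_\nu}\,(e^{t_\nu/r_\nu}-1)=e^{t_0/r_\nu}\sqrt{r_\nu+\Delta_n}-\sqrt{r_\nu}\le e^{t_0}(\sqrt{\Delta_n}+1).$$

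So $D\le C(t_0)\sqrt{1+\Delta_n}$ on every path, and this is at most $\sqrt n$ for large $n$. By (6.1) and the lemmas, outside an event of probability $Ce^{-t_0}$,

$$E_n\le|1-W|+\frac{2G^2\Omega}{\sqrt n}+C(G,G',t_0)(1+\sqrt W)\sqrt{\frac{1+\Delta_n}n}. \tag{6.10}$$

Choose $t_0$ large. Then choose $T$ so large that, by (6.6) and (A.0), the middle term is small with high probability. This is possible because $G$ does not depend on $T$. Finally let $n\to\infty$. No bound involves $\mu$, so (3.1) follows. □

**Proof of Lemma 6.1.** Let $S_m=\sum_{i\le m}\langle v_i,y\rangle^2$, $\psi(x)=xe^{-2t/x}$ and $c_0=1/(eC_0K)$. By (A.2) and (6.3) with $\delta=c_0e^{-t/m}$,

$$P\{S_m\le c_0^2\psi(m)\}\le e^{-t-m}. \tag{6.11}$$

So outside an event of probability $e^{-t}$ we have $S_m>c_0^2\psi(m)$ for all $m$. Summation by parts then gives

$$\|Ay\|^2=\sum_m(a_m^2-a_{m+1}^2)S_m\ge c_0^2\sum_m(a_m^2-a_{m+1}^2)\psi(m)>0.$$

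For $m\ge k$ we have $\psi(m)\ge e^{-2}m$, which proves the first inequality of (6.7).

The weights $(a_m^2-a_{m+1}^2)/a_1^2$ form a probability distribution on $\{1,\dots,n\}$ whose mean is the stable rank of $A$. Since $\psi$ is increasing and convex, Jensen's inequality gives $\|Ay\|^2\ge c_0^2a_1^2\psi(r)$. Also $\|Ay\|^2\ge a_m^2S_m$. Writing $m'=\max(m,r)$, we obtain

$$\frac{c_0a_m}{\|Ay\|}\le\frac{e^{t/m'}}{\sqrt{m'}}\le\frac1{\sqrt m}+\frac r{m'^{3/2}}(e^{t/r}-1),$$

where the last step uses the convexity of the exponential. Now $\sum_{m\le k}m^{-1/2}\le2\sqrt k$ and $\sum_mr\,m'^{-3/2}\le4\sqrt r$. Thus (6.7) holds with $G=\max(1,4/c_0)$. □

**Proof of Lemma 6.2.** We work conditionally on $\mathcal F$. For (6.8), apply (6.4) with $x=m$ to the two projections of rank $m$, and sum over $m\ge k$.

*Step 1: reduction to monotone sets.* Both sides of (6.9) are homogeneous of degree two in $a$. So assume $b\ne0$ and rescale to make $\rho=1$. There is an integer $j\ge0$ with

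$$2^{-j-1}\sqrt n<\sum_ib_i\le2^{-j}\sqrt n .$$

Put $m=k+\lceil4^{-j-2}n\rceil$. By the Cauchy–Schwarz inequality, $\sum_{i<m}b_i\le2^{-j-2}\sqrt n$. Hence $m\le n$ and $na_m\ge2^{-j-2}\sqrt n$. On the other hand, $(m-k)a_m^2\le1$. Therefore $2^q\le\sqrt n\,a_m<2^{q+1}$ for an integer $q$ with $|q|\le j+2$.

Let $\mathcal B_{jq}$ consist of the vectors $d=2^qb/(\sqrt n\,a_m)$ that arise with these values of $j$ and $q$. This set is monotone, by the definition of a path. We have $b=\lambda d$ with $1\le\lambda<2$, so $|d|_*\le1$ and $\|d\|_\infty\le a_k\le k^{-1/2}$. It follows that

$$\sup_A\frac{(\sum_ib_i)|X(b)|}{\sqrt n\,\rho^2}\le\sup_{j\ge0,\ |q|\le j+2}\ 2^{1-j}\sup_{\mathcal B_{jq}}|X|. \tag{6.12}$$

*Step 2: chaining.* By (6.4), for each fixed $d$,

$$P\{|X(d)|>C_s(\sqrt x\,|d|_*+x\|d\|_\infty)\}\le4e^{-x}. \tag{6.13}$$

Put $x_j=(j+1)t$. For $p\ge1$, take by (6.5) an $e^{-px_j}$-net of $\mathcal B_{jq}$ in the norm $|\cdot|_*$, with at most $5e^{2px_j}$ points.

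On the first net, (6.13) with $x=3x_j$ gives $|X|\le C_s(j+1)\sqrt k$, outside probability $20e^{-x_j}$.

Join each point of net $p+1$ to a nearest point of net $p$. Apply (6.13) to these differences with $x=(3p+2)x_j$, using $\|d\|_\infty\le|d|_*$. Outside probability $20e^{-px_j}$, all these increments of $X$ are at most $C_spx_je^{-px_j}$. The sum of these bounds over $p$ is at most $C_s$.

Since $X$ is linear, and so continuous, $\sup_{\mathcal B_{jq}}|X|\le C_s(j+1)\sqrt k$ outside probability $Ce^{-(j+1)t}$. Summing the probabilities over $j$ and $q$ and using (6.12) gives (6.9). □

**Proof of Lemma 6.3.** Write $B=A_b$. Then

$$Z(A)=\langle\eta,Ay\rangle+\langle\xi,(A-B)y\rangle-\operatorname{tr}(A-B)-\sum_lB_{ll}(1-w_l)+X(b).$$

The vector $(A-B)y$ is the projection of $Ay$ on the span of $u_1,\dots,u_k$. Also $|\operatorname{tr}(A-B)|\le\sum_{i\le k}a_i$ and $\|B\|_F\le F$. So (6.7) and (6.8) give

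$$|Z(A)|\le\{G\Omega+(G+G')D\}\|Ay\|+|X(b)|. \tag{6.14}$$

By (6.8) and summation by parts,

$$\|B\xi\|^2\le\sum_i\min(a_i,a_k)^2\langle v_i,\xi\rangle^2\le G'^2F^2 .$$

Since $\mu+\eta=y-\xi$, this yields

$$\rho^2=F^2+\|B(\mu+\eta)\|^2\le\{G^2+(1+GG')^2\}\|Ay\|^2 .$$

Now use $|\operatorname{tr}A|\le\sum_ib_i+\sum_{i\le k}a_i$. For the first sum, $\sum_ib_i\le G\sqrt n\|Ay\|$, so (6.14) and (6.9) give

$$\frac{(\sum_ib_i)|Z(A)|}{n\|Ay\|^2}\le\frac{G^2\Omega+C(G,G')D}{\sqrt n}.$$

For the second sum, combine (6.7) with the crude bound

$$|Z(A)|\le\|\varepsilon\|\|Ay\|+|\operatorname{tr}A|\le(\sqrt W+2G)\sqrt n\,\|Ay\|.\qquad\square$$

### 6.3. Proof of Theorem 3.2

Pass to a subsequence on which $\Delta_n\ge32\gamma n$, where $0<\gamma\le1$. Let $N_r$ be the number of $\nu$ with $r_\nu=r$. For large $n$ there is an $r$ with

$$N_r\ge(1+\gamma n/r)^{r/2}. \tag{6.15}$$

Otherwise, splitting the sum at $r=\gamma n$, we would get from (2.1)

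$$1\le\sum_{r=1}^n\Big(\frac{r+\gamma n}{r+32\gamma n}\Big)^{r/2}\le\sum_{r\ge1}4^{-r}+n\Big(\frac{1+\gamma}{1+32\gamma}\Big)^{\gamma n/2}\to\frac13 .$$

Fix a unit vector $e$. For the $N_r$ models in (6.15), take the residual spaces to be independent, uniformly distributed $r$-dimensional subspaces of $e^\perp$. For the other models take any residual spaces not orthogonal to $e$.

Let $\mu$ be a multiple of $e$. As the multiple grows, the G.C.V. scores of the first group stay fixed and the others tend to infinity. So we can choose $\mu$ such that, with probability at least $1-1/n$, G.C.V. selects the member of the first group with the smallest $\|A_\nu\varepsilon\|^2$. Call this minimum $S$. By (6.1),

$$\mathrm{SURE}(\hat h)-L(\hat h)=1-W+\frac{2r}n-\frac{2r^2}{nS}. \tag{6.16}$$

We have $S\le\|\varepsilon\|^2\min_\nu V_\nu$, where the $V_\nu$ are independent Beta$(r/2,(n-1-r)/2)$ variables. Their second parameter is at least 1. A change of variables therefore shows that their distribution function satisfies $\Psi(\lambda u)\ge\lambda^{r/2}\Psi(u)$ for $0<\lambda\le1$.

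Take $u=(1+\gamma/2)r/(n-1)$ and $\lambda=r/(r+\gamma n)$. Markov's inequality gives $\Psi(u)\ge\gamma/3$, and (6.15) gives $\lambda^{r/2}\ge1/N_r$. So $\min_\nu V_\nu\le\lambda u$ with probability at least $1-e^{-\gamma/3}$. On this event, (6.16) is at most

$$\frac{2r}n-\frac{2(r/n+\gamma)}{1+\gamma/2}+o_P(1)\le-\frac{2\gamma}3+o_P(1).$$

By Fubini's theorem, there is a fixed choice of subspaces for which $P\{\mathrm{SURE}(\hat h)-L(\hat h)\le-\gamma/2\}$ stays away from 0. □

### 6.4. Proof of Theorem 3.3

Suppose there are no atoms. Then $\sup_xP\{|\varepsilon_1-x|\le\delta\}\to0$ as $\delta\to0$. Take all $r_\nu=1$, so that $t_\nu=t_0+\log N$ is bounded for fixed $t_0$.

Choose $c_0$ so small that $C_0\sup_xP\{|\varepsilon_1-x|\le c_0\}\le e^{-t_\nu-1}$. Then (6.3) implies (6.11), which is the only place where (A.2) was used. Now $G$ depends on $t_0$, but still not on $T$, and the proof of Theorem 3.1 applies.

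If there is an atom at $x_0$, take $A=\operatorname{diag}(1,0,\dots,0)$ and $\mu_1=n^{-1}-x_0$. On the event $\varepsilon_1=x_0$ we have $\mathrm{SURE}=1-n$, while $L\ge0$. □

### 6.5. Proof of Theorem 4.1

In both parts we omit the truncation, taking $\eta=0$, $\xi=\varepsilon$ and $w_l=1$. Then $\Omega=0$, and part (a) is (6.10).

For (b) we need a substitute for Lemma 6.2.

**Lemma 6.4.** Under (A.1), $E\sup_{\mathcal B}|X|\le C$ for every monotone set $\mathcal B$ in the unit ball of $|\cdot|_*$.

By this lemma, the right side of (6.12) has expectation at most $C\sum_j(2j+5)2^{1-j}<\infty$. Next, apply (6.2) and Chebyshev's inequality at $m=1,2,4,\dots$ and at $m=n$. For any orthonormal basis this gives

$$\max_m\ m^{-1}\sum_{i\le m}\langle v_i,\varepsilon\rangle^2=O_P(1). \tag{6.17}$$

So, if $G'$ is a large constant, (6.8) and (6.9) hold on all $N$ paths with probability as close to 1 as we wish. Since $1-W=O_P(n^{-1/2})$, (6.10) proves (b). □

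**Proof of Lemma 6.4.** Write $X=X_1+X_2$, where $X_2(d)=\sum_l(A_d)_{ll}\zeta_l$ and $\zeta_l=\varepsilon_l^2-1$.

The term $X_1$ is a linear form plus a quadratic form without diagonal. Burkholder's inequality, applied once to the former and twice to the latter, gives $(EX_1(d)^4)^{1/4}\le C|d|_*$. Chaining along the $2^{-p}$-nets of (6.5) yields

$$E\sup_{\mathcal B}|X_1|\le C\sum_{p\ge0}(4^p)^{1/4}2^{-p}\le C .$$

For $X_2$, symmetrize with independent random signs and condition on $\varepsilon$. The Cauchy–Schwarz inequality gives $(A_d)_{ll}^2\le\sum_id_i^2u_{il}^2$. So the symmetrized process has sub-Gaussian increments for the weighted norm

$$|d|_\pi^2=\sum_i\pi_id_i^2,\qquad \pi_i=\sum_lu_{il}^2\zeta_l^2,\qquad E\pi_i\le C.$$

Put $\bar d_i=\sup_{\mathcal B}|d_i|$. Each supremum is approached at one of the two ends of $\mathcal B$, so $\sum_i\bar d_i^2\le2$. The set $\mathcal B$ lies in the $|\cdot|_\pi$-ball of radius $|\bar d|_\pi$. By (6.5) and Dudley's entropy bound, the conditional expectation of the supremum is at most $C|\bar d|_\pi$. Finally, $E|\bar d|_\pi^2\le C$. □

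### 6.6. Proof of Theorem 4.2

Put $\gamma=r/\sqrt{n(r+\Delta)}\le1/2$. Let $A_\nu=\Pi_\nu+\gamma(I-\Pi_\nu)$, where the $\Pi_\nu$ are independent, uniformly distributed projections of rank $r$. The stable ranks are at least $r$.

If $\Delta<500$, fix the projections and let $\|\mu\|\to\infty$. The $A_\nu$ are nonsingular, so (6.1) tends to $1-W$, and the assertion follows.

Assume now that $\Delta\ge500$, and take $\mu=0$. Then G.C.V. minimizes $V_\nu=\|\Pi_\nu\varepsilon\|^2/\|\varepsilon\|^2$. The $V_\nu$ are independent of each other and of $W$. Each has the law of $U/(U+U')$, with independent $U\sim\chi^2_r$ and $U'\sim\chi^2_{n-r}$.

Since $P\{r-\sqrt r\le U\le r\}\ge c$, for $0<\lambda\le1$ we have

$$P\{U\le\lambda r\}=\lambda^{r/2}E\big[e^{(1-\lambda)U/2}1\{U\le r\}\big]\ge c\lambda^{r/2}e^{(1-\lambda)(r-\sqrt r)/2}.$$

If $\Delta\ge r$, take $\lambda=r/(r+\Delta)$, so that $\lambda^{r/2}=1/N$. If $\Delta<r$, take $\lambda=1-\frac12\sqrt{\Delta/r}$. In the second case the right side is at least $ce^{-\Delta/8-\sqrt\Delta/4}$, while $\log N\ge\Delta/4$. In both cases,

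$$P\{U\le\lambda r\}\ge\frac cN,\qquad 1-\lambda\ge\frac12\sqrt{\frac\Delta{r+\Delta}},\qquad \lambda\le\frac{2r}{r+\Delta}.$$

If $U\le\lambda r$ and $U'\ge n-r$, then $U/(U+U')\le\lambda'r/n$, where $\lambda'=4\lambda/(3+\lambda)$. So with probability at least $c$,

$$\min_\nu V_\nu\le\lambda'r/n\qquad\text{and}\qquad 1-n^{-1/2}\le W\le1 .$$

On this event the selected matrix satisfies

$$\operatorname{tr}A\ge\gamma n,\qquad \|Ay\|^2\le\gamma^2n+\lambda'r\le4\gamma^2n,$$

$$Z(A)\le-(1-\gamma)(1-\lambda')r\le-\tfrac3{16}\gamma\sqrt{n\Delta}.$$

By (6.1),

$$\mathrm{SURE}(\hat h)-L(\hat h)\le\big(1-\tfrac3{32}\sqrt\Delta\big)/\sqrt n\le-\tfrac3{64}\sqrt{\Delta/n}.$$

Fubini's theorem lets us fix the projections. □

### 6.7. Proof of Theorem 5.1

By passing to subsequences, we may assume that $R_n/n$ either stays away from 0 or tends to 0. In the first case the result follows from Theorem 4.1(b) and $\mathrm{SURE}\le1$. So let $R_n=o(n)$, and put $x_0=1+\sqrt{R_n}$.

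For a matrix $A=I-M$, define

$$Y(A)=\|\varepsilon\|^2-n-Z(A)=\langle\varepsilon,M\varepsilon\rangle-\operatorname{tr}M-\langle\varepsilon,A\mu\rangle.$$

By (6.2),

$$EY(A)^2\le C\,E\|My-\mu\|^2. \tag{6.18}$$

*A single matrix.* We have $|\operatorname{tr}A-n|\le\sqrt{nR_n}$ and $\|Ay-\varepsilon\|=\|My-\mu\|=O_P(x_0)$. Hence $\kappa=\operatorname{tr}A/\|Ay\|^2$ equals $1+O_P(x_0/\sqrt n)$. It follows that $\sqrt{nL}=\|\varepsilon-\kappa Ay\|=O_P(x_0)$. By (6.1),

$$n(\mathrm{SURE}-L)=\|\varepsilon\|^2-n-2Y(A)+2(\kappa-1)Z(A).$$

Here $Y(A)=O_P(x_0)$ and $Z(A)=O_P(\sqrt n)$, which proves (5.1).

*A symmetric path.* We use the notation of Section 6.5. Choose the signs of the $v_i$ so that $\theta_i=\langle v_i,\mu\rangle\ge0$, and put $e_i=\langle v_i,\varepsilon\rangle$. Let $\mathcal C=\{\kappa a(h):\kappa\ge0,\ h\in H_n\}$. For $a\in\mathcal C$ write $Y(a)=Y(A_a)=\|\varepsilon\|^2-n-X(a)$. The estimate $y-A_ay$ has squared error and risk

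$$\ell(a)=\sum_i\{(1-a_i)e_i-a_i\theta_i\}^2,\qquad R(a)=\sum_i\{(1-a_i)^2+a_i^2\theta_i^2\}.$$

Its Mallows criterion is

$$U(a)=n+\|A_ay\|^2-2\operatorname{tr}A_a=\ell(a)+\|\varepsilon\|^2-n-2Y(a). \tag{6.19}$$

Minimizing $U(\kappa a(h))$ over $\kappa$ gives the Stein estimate $\tilde\mu(h)$, and the minimum is $n\,\mathrm{SURE}(h)$. So $\tilde\mu(\hat h)$ corresponds to a minimizer $\hat a$ of $U$ over $\mathcal C$. We must show that $Y(\hat a)=O_P(x_0)$ and $\ell(\hat a)=O_P(x_0^2)$.

*Step 1.* For $x^2\le n/8$,

$$E\sup\{|Y(a)|:a\in\mathcal C,\ R(a)\le x^2\}\le Cx. \tag{6.20}$$

Let $m=\lceil n/2\rceil$, and let $a$ belong to the set in (6.20). Since $a_i$ is nonincreasing in $i$, at least $n/2$ coordinates satisfy $|1-a_i|\ge|1-a_m|$. So $|1-a_m|\le x\sqrt{2/n}\le1/2$. Also $|a|_*\le\sqrt n+x\le2\sqrt n$. Thus $\tilde a=a/a_m$ satisfies $|a-\tilde a|_*\le6x$.

The set in (6.20) has $|\cdot|_*$-diameter at most $2x$. Hence the vectors $\tilde a$ form a monotone set of diameter at most $14x$. Fix one $a^0$ in the set in (6.20). Then

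$$Y(a)=Y(a^0)-a_mX(\tilde a-\tilde a^0)-(a_m-a_m^0)X(\tilde a^0).$$

Apply (6.18) to the first term, Lemma 6.4 to the second, and (6.2) with $|\tilde a^0|_*\le4\sqrt n$ to the third. This proves (6.20).

*Step 2.* We claim that

$$\sup_{a\in\mathcal C}\frac{R(a)}{1+\ell(a)}=O_P(1). \tag{6.21}$$

Keeping only the coordinates in which the two parts of the error have the same sign gives

$$\ell(a)\ge\sum_i(a_i-1)_+^2(e_i)_+^2+\sum_i(1-a_i)_+^2(e_i)_-^2. \tag{6.22}$$

For a set $J$ of $m$ indices, let $\Phi(\varepsilon)=\sum_{i\in J}(e_i)_+^2$. Each $e_i$ has mean 0, variance 1 and a bounded fourth moment. Hence $E(e_i)_+=E|e_i|/2\ge c$, and $E\Phi\ge cm$.

To bound the variance, note that $\|\nabla\Phi\|^2=4\Phi$. Moreover $\partial_l\Phi$ is $2p_l$-Lipschitz in $\varepsilon_l$, where $p_l=\sum_{i\in J}v_{il}^2\le1$ and $\sum_lp_l=m$. Let $\varepsilon^{(l)}$ be $\varepsilon$ with its $l$th coordinate replaced by 0. Then

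$$|\Phi(\varepsilon)-\Phi(\varepsilon^{(l)})|\le|\varepsilon_l|\,|\partial_l\Phi(\varepsilon^{(l)})|+p_l\varepsilon_l^2,\qquad |\partial_l\Phi(\varepsilon^{(l)})|\le|\partial_l\Phi(\varepsilon)|+2p_l|\varepsilon_l|.$$

Since $\varepsilon_l$ is independent of $\varepsilon^{(l)}$, the Efron–Stein inequality gives

$$\operatorname{Var}\Phi\le C\Big(E\|\nabla\Phi\|^2+\sum_lp_l^2\Big)\le Cm.$$

The same bounds hold for the negative parts.

Apply Chebyshev's inequality at $m=1,2,4,\dots$. It shows that there is $m_0=O_P(1)$ such that, for all $m\ge m_0$, the first $m$ of the $(e_i)_+^2$ and the last $m$ of the $(e_i)_-^2$ each sum to at least $cm$.

In (6.22) the weights $(a_i-1)_+^2$ are nonincreasing and at most $a_1^2$. The weights $(1-a_i)_+^2$ are nondecreasing and at most 1. Summation by parts from the two ends gives

$$\sum_i(1-a_i)^2\le C\ell(a)+m_0(a_1^2+1).$$

Further, $a_1|e_1+\theta_1|\le|e_1|+\sqrt{\ell(a)}$, and $1/|e_1+\theta_1|=O_P(1)$ by (6.3). So $\sum_i(1-a_i)^2\le O_P(1)(1+\ell(a))$, uniformly in $a$.

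The same summation by parts, with (6.17) for the basis in both orders, gives

$$\sum_i(1-a_i)^2e_i^2\le O_P(1)\sum_i(1-a_i)^2 .$$

Since $\sum_ia_i^2\theta_i^2\le2\ell(a)+2\sum_i(1-a_i)^2e_i^2$, (6.21) follows.

*Step 3.* Choose a nonrandom $a^*\in\mathcal C$ with $R(a^*)\le R_n+1$. Then $\ell(a^*)=O_P(x_0^2)$ and $Y(a^*)=O_P(x_0)$. By (6.19), $U(\hat a)\le U(a^*)=o_P(n)$. Theorem 4.1(b) now gives $\ell(\hat a)=o_P(n)$. By (6.21), $R(\hat a)\le n/8$ with probability tending to 1.

Apply (6.20) with $x=\min(2^jx_0,\sqrt{n/8})$, and sum over $j\ge0$ with weights $2^{-3j/2}$. Writing $Q=\max(1,\sqrt{R(\hat a)}/x_0)$, we get

$$|Y(\hat a)|\le O_P(1)\,x_0Q^{3/2}.$$

By (6.19) and the minimality of $U(\hat a)$,

$$\ell(\hat a)\le\ell(a^*)-2Y(a^*)+2Y(\hat a)\le O_P(1)\,x_0^2Q^{3/2}.$$

Together with (6.21), this yields $Q^2\le O_P(1)Q^{3/2}$. So $Q=O_P(1)$, and both required bounds follow. □

### 6.8. Proof of Theorem 5.2

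Put $\beta_k=\|(I-P_k)\mu\|^2$. The $k$th expression in the definition of $\hat W$ equals $\|\varepsilon\|^2+\beta_k+\lambda_k+\delta_k$, where

$$\delta_k=2\langle\varepsilon,(I-P_k)\mu\rangle-(\|P_k\varepsilon\|^2-\operatorname{rank}P_k).$$

By (6.2) and Chebyshev's inequality,

$$\sum_kP\{|\delta_k|>\beta_k+\lambda_k\}\le C\sum_k\frac{\beta_k+k}{(\beta_k+\lambda_k)^2}\le C\sum_k\Big(\frac1{\lambda_k}+\frac k{\lambda_k^2}\Big)=O(1/\omega_n).$$

So $0\le\hat W-W\le2\Gamma_n$ with probability tending to 1. The first assertion now follows from (5.1). For the second, take $k=n$ to get $\Gamma_n\le\omega_n/\sqrt n$, and recall that $R_n\le n$. □

### 6.9. Proof of Theorem 5.3

We use a contiguity argument of the kind that underlies the lower bound of Li (1989). Give $\mu$ the prior $N(\mu_n^0,2\theta n^{-1/2}I)$. Then $y$ is marginally $N(\mu_n^0,(1+2\theta n^{-1/2})I)$. The likelihood ratio of this law to $N(\mu_n^0,I)$ has second moment $(1-4\theta^2/n)^{-n/2}$, which is bounded for large $n$.

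Let $\hat\mu$ be the estimate of $\mu$. The statements $\|\hat\mu-\mu_n^0\|^2=o_P(\sqrt n)$ and $\hat L=o_P(n^{-1/2})$ hold at $\mu_n^0$ and involve only $y$. By contiguity they also hold under the prior.

Under the prior, $\|\mu-\mu_n^0\|^2=(2\theta+o_P(1))\sqrt n$. Hence $L-\hat L=(2\theta+o_P(1))n^{-1/2}$. The supremum over $\mu$ of the probability in question is at least its prior average, which tends to 1. □
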